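# A Short Proof of the Adversarial Minimax Rate in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator can be accurate on clean inputs and still fail on slightly perturbed ones. Hou, Peng and Yang showed that, for perturbations of size $r$, the adversarial minimax risk over a Sobolev ball of smoothness $s$ is of order $r^{2\min(1,s)}+n^{-2s/(2s+d)}$. We give a short, self-contained proof that treats all $s>0$ and $d\ge1$ at once. As a supplement, we reprove their bound for the early-stopped neural tangent kernel (NTK) estimator when $d/2<s\le(d+1)/2$, and show that it cannot hold for every $s>d/2$.

## 1 Introduction

### 1.1 Background

Small changes to an input can greatly change the output of a trained neural network [17]. Nonparametric regression is a setting in which the unavoidable cost of such attacks can be computed. Peng and Yang [12] did so for Hölder classes. Hou, Peng and Yang [6] treated Sobolev balls, which arise in the NTK theory of wide networks. Their main minimax theorem [6, Theorem 3.3] gives the rate $r^{2\min(1,s)}+n^{-2s/(2s+d)}$.

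The difficulty is that the adversary acts pointwise, while a Sobolev norm controls only averages. For $s\le d/2$ the true function may even be unbounded. The upper bound in [6] therefore splits into three cases. These use a fractional Morrey inequality, Riesz potentials with the Hardy–Littlewood maximal theorem, and a maximal inequality for band-limited functions. The estimation error is imported from the theory of spectral algorithms [20]. The lower bound imports a lemma from [12] and the classical $L^2$ lower bound. We show that the theorem can be proved without invoking any of these results.

### 1.2 Contributions

- **One Upper Bound for All Smoothness Levels.** We use two elementary inequalities. The first bounds a polynomial on a cube by its mean square, and the second is Taylor's formula in $L^2$. They show that *every* piecewise polynomial on a mesh no finer than $r$ is robust, so no projection, frequency truncation or smoothing is needed. A telescoping sum bounds the estimation error, with no concentration inequality.

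- **A Direct Lower Bound.** The term in $r$ follows from the triangle inequality. The bump functions used for it also give the term in $n$.

- **A Supplement on Early Stopping.** We give a direct proof of the NTK risk bound of [6, Theorem 4.2] for $d/2<s\le(d+1)/2$, and a counterexample for $d=1$, $s=4$. The proof of the minimax theorem, which is all in Appendix A, does not use this part.

### 1.3 Other Related Works

**Minimax Rates under Input Attacks.** Peng and Yang [11] split the adversarial sup-norm minimax risk into a standard risk and a local deviation of the true function. Our inequality (5) is an integrated counterpart of their lower bound. The idea of using piecewise polynomials at a resolution limited by $r$ comes from their work on Hölder classes [12].

The closest recent result is due to Peng [10, Proposition 4]. For a bounded true function, he shows that averaging any estimator over balls of radius $r$ gives an adversarial loss bounded by a multiple of its squared $L^2$ error plus the smallest attainable adversarial loss. On a Sobolev ball, both of these terms would still have to be determined, and boundedness would have to be removed. Our inequality (2) plays the role of his proposition. It allows unbounded functions, has an explicit second term, and leaves the estimator unchanged.

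**Classical Tools.** Averaged Taylor polynomials go back to Sobolev; see [5]. Weighted telescoping is a standard way to analyze stochastic gradient descent [7], and stochastic gradient estimators on sieves are studied in [4, 21]. The hypercube argument is Assouad's; see [18, Chapter 2]. Appendix B uses ideas from averaged moduli of smoothness [16], sampling inequalities [19] and early stopping [14]. We prove the versions that we need.

## 2 Problem Setup

### 2.1 Adversarial Risk

Let $\Omega=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\Omega)$ with Lebesgue measure. The data are

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.$$

**Definition 2.1 (Adversarial Risk).** Let $B(x,r)=\{z\in\Omega:|z-x|\le r\}$, and let $X$ be an independent copy of $X_1$. Set

$$R_A(\hat f,f)=\mathbb E\sup_{z\in B(X,r)}|\hat f(z)-f(X)|^2 .$$

As in [6, Proposition 3.1], we take $0\le r\le1$. For $r>1$, the zero estimator already satisfies the upper bound.

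### 2.2 Sobolev Spaces

Let $\mathcal F$ be the unitary Fourier transform. For $s>0$, put

$$\|F\|_{H^s(\mathbb R^d)}^2=\int(1+|\omega|^2)^s|\mathcal FF(\omega)|^2\,d\omega .$$

The space $H^s(\Omega)$ consists of the restrictions of such functions to $\Omega$, with the quotient norm. Its ball of radius $L>0$ is $\mathcal H^s(L)$. By definition, each $f\in\mathcal H^s(L)$ has an extension $F$ with $\|F\|_{H^s(\mathbb R^d)}\le2L$.

### 2.3 Technical Assumptions

**Assumption 1 (Covariates).** The $X_i$ are i.i.d. on $\Omega$, with an unknown density taking values in $[p_-,p_+]\subset(0,\infty)$.

**Assumption 2 (Noise).** The $\xi_i$ are i.i.d., independent of the covariates, and satisfy $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le\sigma^2$, where $\sigma>0$.

Assumption 2 is weaker than the $\sigma$-sub-Gaussian assumption of [6]. Both allow $\xi_i\equiv0$, in which case the lower bound fails: for $d=s=1$ and $r=0$, the nearest-neighbor rule has risk $o(n^{-2/3})$. The minimax risk must therefore be read, as usual, with $N(0,\sigma^2)$ noise or with the worst admissible noise. Our proof covers both readings.

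Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $s,d,L,\sigma,p_\pm$, and in Section 4 on the kernel. They never depend on $n$ or $r$.

### 2.4 Goal of the Paper

We address two questions, in Sections 3 and 4 respectively.

1. Can the adversarial minimax rate over $\mathcal H^s(L)$ be obtained by one elementary argument?
2. Does the early-stopped NTK estimator attain it for every $s>d/2$?

## 3 Adversarial Minimax Rate of Sobolev Spaces

### 3.1 Main Minimax Theorem

We first state the bound that applies to all estimators.

**Proposition 3.1 (Minimax Lower Bound).** *Under Assumptions 1 and 2 with $\xi_i\sim N(0,\sigma^2)$, every estimator satisfies*

$$\sup_{f\in\mathcal H^s(L)}R_A(\hat f,f)\gtrsim r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}}.$$

To match it, set

$$m=\left\lfloor\min\left(n^{1/(2s+d)},\,1/r\right)\right\rfloor\ge1,\qquad D=\lceil s\rceil^{2d}m^d,$$

with $1/0=\infty$. Divide $\Omega$ into $m^d$ cubic cells of side $1/m$, assigning each boundary point to one adjacent cell. Let $V$ be the space of functions that are polynomials of degree less than $s$ on each cell. For $x\in\Omega$, let $\Phi_x\in V$ represent evaluation at $x$, so that $\langle v,\Phi_x\rangle_{L^2(\Omega)}=v(x)$ for all $v\in V$.

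Starting from $\hat f_0=0$, make one pass of stochastic gradient descent:

$$\hat f_i=\hat f_{i-1}+\frac{Y_i-\hat f_{i-1}(X_i)}{w_i}\,\Phi_{X_i},\qquad w_i=D+\frac{p_-\,i}{2}.\tag{1}$$

**Proposition 3.2 (Minimax Upper Bound).** *Under Assumptions 1 and 2,*

$$\sup_{f\in\mathcal H^s(L)}R_A(\hat f_n,f)\lesssim r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}}.$$

Both propositions are proved in Appendix A. Together they give [6, Theorem 3.3].

**Theorem 3.3 (Minimax Rate under Adversarial Risk).** *For all $s>0$, $d\ge1$, $n\ge1$ and $0\le r\le1$, with the noise convention of Section 2.3,*

$$\inf_{\hat f}\sup_{f\in\mathcal H^s(L)}R_A(\hat f,f)\asymp r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}}.$$

**Remark 3.1.** The estimator (1) differs from the one in [6]. It uses $s$, $r$ and the lower bound $p_-$. It does not use $L$, $\sigma$ or the density itself.

## 4 NTK Estimators with Early Stopping

### 4.1 Construction of NTK Estimator

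For a kernel $K$ on $\Omega$, let $G=(K(X_i,X_j)/n)_{i,j}$ and $\psi_t(z)=\int_0^te^{-uz}\,du$. Gradient flow on the empirical squared loss, started at zero, gives at time $t$

$$\hat f^K_t(x)=\frac1n\sum_{i=1}^nK(x,X_i)\,[\psi_t(G)Y]_i .$$

The NTK in [6], for $\ell\ge2$ hidden layers, is

$$K^{NT}(x,y)=1+|\tilde x||\tilde y|\sum_{j=0}^{\ell}\kappa_1^{(j)}(u)\prod_{i=j}^{\ell-1}\kappa_0\big(\kappa_1^{(i)}(u)\big),\qquad u=\frac{\langle\tilde x,\tilde y\rangle}{|\tilde x||\tilde y|}.$$

Here $\tilde x=(x,1)$, superscripts denote iteration, and for $0\le\theta\le\pi$,

$$\kappa_0(\cos\theta)=1-\frac\theta\pi,\qquad\kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Its reproducing kernel Hilbert space (RKHS) is $H^{(d+1)/2}(\Omega)$, with an equivalent norm; see [3] and [6, Lemma 4.1], and [1, 2] for the sphere. We take this identification as given in this supplementary section only.

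### 4.2 Optimality of Early Stopping

**Theorem 4.1 (Early Stopping).** *Suppose that the RKHS of $K$ is $H^{(d+1)/2}(\Omega)$, with an equivalent norm. Let $d/2<s\le(d+1)/2$ and $t=n^{(d+1)/(2s+d)}$. Under Assumptions 1 and 2,*

$$\sup_{f\in\mathcal H^s(L)}R_A(\hat f^K_t,f)\lesssim r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}}.$$

The square root of the adversarial loss is $1$-Lipschitz in the sup-norm of the estimator. The bound therefore passes to sufficiently wide networks on the event that they are uniformly close to the kernel flow, which has high probability by [8].

In [6, Theorem 4.2] the bound is stated for all $s>d/2$. Some upper restriction on $s$ is necessary.

**Proposition 4.2 (Failure at High Smoothness).** *Let $K=K^{NT}$, $d=1$, $s=4$ and $t=n^{2/9}$. Suppose that the covariates are uniform and Assumption 2 holds. There is a polynomial $f\in\mathcal H^4(L)$ such that*

$$\limsup_{n\to\infty}\,n^{8/9}\,\mathbb E\|\hat f^K_t-f\|^2=\infty .$$

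*In particular, the bound $R_A(\hat f^K_t,f)\lesssim r^2+n^{-8/9}$ fails for $r=1/n$.*

Both results are proved in Appendix B.

## 5 Conclusion and Future Directions

The adversarial minimax rate over Sobolev balls requires no pointwise regularity of the true function. It is enough that the estimator is controlled by its local mean squares and that the true function changes little in $L^2$ under translation. For the NTK estimator, we have not determined how far beyond $s=(d+1)/2$ early stopping remains optimal. We also do not address the results on adaptation in [6] or on interpolation in [6, 13].

## A Proof of Section 3

### A.1 Upper Bound

**Lemma A.1 (Polynomials on a Cube).** *If $Q$ is a closed cube and $q$ is a polynomial of degree less than $s$, then*

$$\max_Qq^2\le\frac{\lceil s\rceil^{2d}}{\operatorname{vol}(Q)}\int_Qq^2 .$$

*Proof.* Rescale to $Q=\Omega$. The $j$th orthonormal Legendre polynomial on $[0,1]$ has square at most $2j+1$, and $\sum_{j<\lceil s\rceil}(2j+1)=\lceil s\rceil^2$. Expand $q$ in the tensor product basis and apply Cauchy–Schwarz. ∎

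**Lemma A.2 (Taylor's Formula in $L^2$).** *Let $F\in H^s(\mathbb R^d)$ and $0<a\le s$. For almost every $y$, define $P^a_y(x)=\sum_{|\alpha|<a}\partial^\alpha F(y)(x-y)^\alpha/\alpha!$. Then for every $h\in\mathbb R^d$,*

$$\int_{\mathbb R^d}|F(y+h)-P^a_y(y+h)|^2\,dy\le4|h|^{2a}\|F\|_{H^s}^2 .$$

*Proof.* Put $k=\lceil a\rceil$ and $\tau=\langle h,\omega\rangle$. The Fourier transform in $y$ of the difference is

$$\Big(e^{i\tau}-\sum_{j<k}\frac{(i\tau)^j}{j!}\Big)\mathcal FF(\omega).$$

The bracket has modulus at most $\min(|\tau|^k,2|\tau|^{k-1})\le2|\tau|^a$. Apply Plancherel's theorem. ∎

**Proof of Proposition 3.2.** Fix $f\in\mathcal H^s(L)$ and an extension $F$ of norm at most $2L$.

**Step 1: Robustness.** We claim that every $v\in V$ satisfies

$$\int_\Omega\sup_{z\in B(x,r)}|v(z)-f(x)|^2\,dx\lesssim\|v-f\|^2+r^{2\min(1,s)}.\tag{2}$$

This is trivial for $r=0$, so let $r>0$ and $z\in B(x,r)$. Since $r\le1/m$, the closure of the cell of $z$ contains a closed cube of side $r$ that contains $z$. This cube lies in $x+[-2r,2r]^d$. Apply Lemma A.1 on it to the polynomial that equals $v(\cdot)-f(x)$ on the cell:

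$$|v(z)-f(x)|^2\lesssim r^{-d}\int_{[-2r,2r]^d}|v(x+h)-f(x)|^2\,\mathbf 1_{\{x+h\in\Omega\}}\,dh .$$

The right side does not depend on $z$. Insert $f(x+h)$ and integrate over $x$. The left side of (2) is then at most a constant times

$$\|v-f\|^2+\sup_{h\in[-2r,2r]^d}\int_{\mathbb R^d}|F(x+h)-F(x)|^2\,dx .$$

Now use Lemma A.2 with $a=\min(1,s)$, for which $P^a_y$ is the constant $F(y)$. This proves (2).

**Step 2: Approximation.** On each cell $Q$, the best polynomial has error at most that of $P^s_y$ averaged over $y\in Q$. Substituting $x=y+h$ and using Lemma A.2 with $a=s$ gives

$$\inf_{v\in V}\|v-f\|^2\le m^d\sum_Q\int_Q\!\int_Q|F(x)-P^s_y(x)|^2\,dx\,dy\lesssim m^d\int_{[-1/m,1/m]^d}|h|^{2s}\,dh\lesssim m^{-2s}.\tag{3}$$

**Step 3: Estimation.** Write $\|g\|_X^2=\int g^2\,dP_X$, where $P_X$ is the law of $X$. Let $v^*$ be the orthogonal projection of $f$ onto $V$ in this norm. Assumption 1 and (3) give $\|v^*-f\|^2\lesssim m^{-2s}$, and hence $\|v^*\|\lesssim1$. The residuals $\zeta_i=Y_i-v^*(X_i)$ satisfy

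$$\mathbb E[\zeta_i\,v(X_i)]=0\quad(v\in V),\qquad\mathbb E\zeta_i^2\le M:=\sigma^2+p_+L^2 .$$

Lemma A.1 gives $v(x)^2\le D\|v\|^2$ on $V$, that is, $\|\Phi_x\|^2\le D$. Put $u_i=\hat f_i-v^*$. Expanding the square in (1),

$$\|u_i\|^2\le\|u_{i-1}\|^2+\frac2{w_i}u_{i-1}(X_i)\big(\zeta_i-u_{i-1}(X_i)\big)+\frac D{w_i^2}\big(\zeta_i-u_{i-1}(X_i)\big)^2 .$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ observations. The terms $\zeta_iu_{i-1}(X_i)$ have conditional mean zero, and $D\le w_i$. Therefore

$$\mathbb E_i\|u_i\|^2\le\|u_{i-1}\|^2-\frac{\|u_{i-1}\|_X^2}{w_i}+\frac{DM}{w_i^2}\le\Big(1-\frac{p_-}{w_i}\Big)\|u_{i-1}\|^2+\frac{DM}{w_i^2}.$$

Since $w_i^2-p_-w_i\le(w_i-p_-/2)^2=w_{i-1}^2$, we obtain

$$w_i^2\,\mathbb E\|u_i\|^2\le w_{i-1}^2\,\mathbb E\|u_{i-1}\|^2+DM .$$

Sum over $i$, and use $w_0=D\lesssim n$ and $w_n\gtrsim n$:

$$\mathbb E\|u_n\|^2\le\frac{D^2\|v^*\|^2+nDM}{w_n^2}\lesssim\frac{m^d}{n}.\tag{4}$$

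Applying (2) to $v=\hat f_n$ now yields

$$R_A(\hat f_n,f)\lesssim\frac{m^d}n+m^{-2s}+r^{2\min(1,s)}.$$

By the choice of $m$, we have $m^d/n\le n^{-2s/(2s+d)}$ and $m^{-2s}\lesssim n^{-2s/(2s+d)}+r^{2s}$. Since $r\le1$, the proposition follows. ∎

### A.2 Lower Bound

**Proof of Proposition 3.1.** Put $k=\lceil s\rceil$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\|\varphi\|_{H^k(\mathbb R^d)}\le L$, and let $b=\|\varphi\|^2$. For an integer $m\ge1$ and signs $\varepsilon_j$ indexed by $j\in\{0,\dots,m-1\}^d$, define

$$\varphi_j(x)=m^{-s}\varphi(mx-j),\qquad f_\varepsilon=\sum_j\varepsilon_j\varphi_j,\qquad\delta^2=\|\varphi_j\|^2=b\,m^{-2s-d}.$$

With $g=\sum_j\varepsilon_j\varphi(\cdot-j)$, a change of variables gives

$$\|f_\varepsilon\|_{H^s(\mathbb R^d)}^2=m^{-d}\int(m^{-2}+|\omega|^2)^s|\mathcal Fg(\omega)|^2\,d\omega\le m^{-d}\|g\|_{H^k}^2=\|\varphi\|_{H^k}^2 .$$

The last equality holds because a squared Sobolev norm of integer order is additive over disjoint supports. Thus $f_\varepsilon\in\mathcal H^s(L)$.

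**Step 1: The term in $r$.** Let $r>0$ and $\Delta(x)=\sup_{z\in B(x,r)}|\hat f(z)-f(x)|$. If $|h|\le r$ and $x,x+h\in\Omega$, the adversary may present the point $x+h$ for either input. Hence $|f(x+h)-f(x)|\le\Delta(x)+\Delta(x+h)$, and

$$R_A(\hat f,f)\ge\frac{p_-}4\int_{\Omega\cap(\Omega-h)}|f(x+h)-f(x)|^2\,dx.\tag{5}$$

Take $m=\lceil2/r\rceil\in[2,3/r]$ and $h=(1/m,0,\dots,0)$. We apply (5) to two functions.

- Let $f(x)=cx_1$, where $c>0$ is fixed so that $f\in\mathcal H^s(L)$. The integral equals $c^2m^{-2}(1-1/m)\gtrsim r^2$.
- Let $f=f_\varepsilon$ with $\varepsilon_j=(-1)^{j_1}$. Then $f(x+h)=-f(x)$ on the domain of integration, so the integral equals $4b\,m^{-2s}(1-1/m)\gtrsim r^{2s}$.

The larger of $r^2$ and $r^{2s}$ is $r^{2\min(1,s)}$.

**Step 2: The term in $n$.** Take $m=\lceil n^{1/(2s+d)}\rceil$, so that $n\delta^2\le b$. Let $q_\varepsilon$ be the density of the sample under $f_\varepsilon$. Fix $j$, and let $\varepsilon'$ be $\varepsilon$ with its $j$th sign reversed. Integrating the Gaussian densities and applying Jensen's inequality,

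$$\int\sqrt{q_\varepsilon q_{\varepsilon'}}=\mathbb E\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\varphi_j(X_i)^2\Big)\ge\exp\Big(-\frac{p_+b}{2\sigma^2}\Big)=:\gamma .$$

Let $e_{j,\varepsilon}$ be the $L^2$ norm of $\hat f-f_\varepsilon$ on the cell $(j+\Omega)/m$. The triangle inequality gives $e_{j,\varepsilon}+e_{j,\varepsilon'}\ge2\delta$. By Cauchy–Schwarz,

$$2\delta\gamma\le\int(e_{j,\varepsilon}+e_{j,\varepsilon'})\sqrt{q_\varepsilon q_{\varepsilon'}}\le\big(\mathbb E_\varepsilon e_{j,\varepsilon}^2\big)^{1/2}+\big(\mathbb E_{\varepsilon'}e_{j,\varepsilon'}^2\big)^{1/2}.$$

So the average of $\mathbb E_\varepsilon e_{j,\varepsilon}^2$ over all $\varepsilon$ is at least $\gamma^2\delta^2$. Summing over $j$, we find an $\varepsilon$ with

$$R_A(\hat f,f_\varepsilon)\ge p_-\,\mathbb E_\varepsilon\|\hat f-f_\varepsilon\|^2\ge p_-\gamma^2b\,m^{-2s}\gtrsim n^{-\frac{2s}{2s+d}}.$$

The maximal risk is at least the average of the bounds in Steps 1 and 2. This proves Proposition 3.1 and completes the proof of Theorem 3.3. ∎

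## B Proof of Section 4

This appendix uses three standard facts.

- For $a>d/2$, the space $H^a(\mathbb R^d)$ embeds continuously in the bounded continuous functions. We always take continuous representatives.
- There is one linear extension operator $\mathcal E$ that is bounded from $H^a(\Omega)$ to $H^a(\mathbb R^d)$ for every $a\ge0$ [15].
- A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ [9, Chapter 4].

Let $H$ be the RKHS of $K$. Give $\mathbb R^n$ the norm $\|y\|_n^2=n^{-1}\sum_iy_i^2$, and define $S:H\to\mathbb R^n$ by $Sv=(v(X_i))_i$. Then

$$G=SS^*,\qquad\hat f^K_t=S^*\psi_t(G)Y,\qquad S^*\psi_t(G)S=I-e^{-tS^*S}.$$

Where a vector is required, we identify a function with its values at the $X_i$.

### B.1 Proof of Theorem 4.1

**Lemma B.1 (Local Oscillation).** *If $a>d/2$ and $0\le\rho\le1$, then*

$$\int_{\mathbb R^d}\sup_{|z|\le\rho}|F(x+z)-F(x)|^2\,dx\le C_{a,d}\,\rho^{2\min(1,a)}\|F\|_{H^a}^2 .$$

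*Proof.* By density and Fatou's lemma, we may assume that $F$ is a Schwartz function. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the unit ball. Apply the Sobolev embedding to $z\mapsto\chi(z)(F(x+\rho z)-F(x))$, and then Plancherel's theorem in $x$. The left side is at most a constant times

$$\int|\mathcal FF(\omega)|^2\,\big\|\chi\,(e^{i\langle\rho\omega,\cdot\rangle}-1)\big\|_{H^a}^2\,d\omega .$$

For $|\rho\omega|\le1$, the inner norm is $O(|\rho\omega|)$, as one sees by differentiating up to order $\lceil a\rceil$. For $|\rho\omega|\ge1$, it is $O(|\rho\omega|^a)$, because modulation translates $\mathcal F\chi$. In both cases it is $O(\rho^{\min(1,a)}(1+|\omega|)^a)$. ∎

**Proof of Theorem 4.1.** Put $\beta=(d+1)/2$, $h=n^{-1/(2s+d)}$ and $\lambda=1/t=h^{2\beta}$. For $v\in H$, define

$$N(v)^2=\|v\|^2+\lambda\|v\|_H^2,\qquad N_n(v)^2=\|v\|_n^2+\lambda\|v\|_H^2 .$$

The function $h^{d/2}(\mathcal Ev)(h\,\cdot)$ has squared $H^\beta$ norm $\int(1+h^2|\omega|^2)^\beta|\mathcal F\mathcal Ev|^2\lesssim N(v)^2$. The Sobolev embedding, the inequality $s\le\beta$, and Lemma B.1 give, respectively,

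$$\|v\|_\infty^2\lesssim h^{-d}N(v)^2,\qquad\|v\|_{H^s}^2\lesssim h^{-2s}N(v)^2,\qquad\int_\Omega\sup_{z\in B(x,\rho h)}|v(z)-v(x)|^2\,dx\le C_1\rho^2N(v)^2\tag{6}$$

for $0\le\rho\le1$.

Let $g$ be the part of the extension $F$ with frequencies $|\omega|\le1/h$, restricted to $\Omega$. Then

$$\|f-g\|^2+\lambda\|g\|_H^2\lesssim h^{2s},\qquad\|g\|_{H^s}+\|f-g\|_\infty\lesssim1 .$$

Put $u=\hat f^K_t-g$. It suffices to prove $\mathbb EN(u)^2\lesssim h^{2s}$. Indeed, this gives $\mathbb E\|\hat f^K_t-f\|^2\lesssim h^{2s}$ and, by (6), $\mathbb E\|\hat f^K_t\|_{H^s}^2\lesssim1$. Lemma B.1, applied to $\mathcal E\hat f_t^K$ with $a=s$ and $\rho=r$, then finishes the proof.

**Step 1: Fixed covariates.** We have $N_n(v)^2=\langle v,(S^*S+\lambda)v\rangle_H$ and

$$u=-e^{-tS^*S}g+S^*\psi_t(G)(f-g+\xi).$$

For $z\ge0$, we have $(z+\lambda)e^{-2tz}\le\lambda$ and $(z+\lambda)\psi_t(z)\le2$. Taking expectation over the noise therefore gives

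$$\mathbb E_\xi N_n(u)^2\lesssim\lambda\|g\|_H^2+\|f-g\|_n^2+\frac{\sigma^2}n\operatorname{tr}\big[G(G+\lambda)^{-1}\big].$$

Let $\Gamma=\sup_{v\ne0}N(v)^2/N_n(v)^2$. Since $\|v\|\lesssim\|v\|_H$, we always have $\Gamma\lesssim t$. With $K_x=K(x,\cdot)$, (6) shows that the trace equals

$$\frac1n\sum_i\langle K_{X_i},(S^*S+\lambda)^{-1}K_{X_i}\rangle_H=\frac1n\sum_i\sup_{v\ne0}\frac{v(X_i)^2}{N_n(v)^2}\lesssim\Gamma h^{-d}.$$

As $h^{-d}/n=h^{2s}$, it follows that

$$\mathbb E_\xi N(u)^2\lesssim\Gamma\big(h^{2s}+\|f-g\|_n^2+\Gamma h^{2s}\big).\tag{7}$$

**Step 2: Bounding $\Gamma$.** Fix $\rho\in(0,1]$ with $4C_1\rho^2\le1$. Divide $\Omega$ into $J\asymp h^{-d}$ congruent cubes of diameter at most $\rho h$. Outside an event of probability at most $Je^{-p_-n/(8J)}$, each cube contains at least $p_-n/(2J)$ covariates. In that case, (6) gives for all $v\in H$

$$\|v\|^2\le\frac2J\sum_Q\min_Qv^2+2C_1\rho^2N(v)^2\le\frac4{p_-}\|v\|_n^2+\frac12N(v)^2 .$$

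Hence $\Gamma\le8/p_-$, and this case contributes $O(h^{2s})$ to the expectation of (7).

On the exceptional event, the right side of (7) is $O(t^2)$. Since $n/J\asymp h^{-2s}$, this event contributes at most a constant times $t^2h^{-d}e^{-ch^{-2s}}\lesssim h^{2s}$, for some constant $c>0$. ∎

### B.2 Proof of Proposition 4.2

Let $Tw(x)=\int_0^1K^{NT}(x,y)w(y)\,dy$. This operator is positive semidefinite on both $L^2$ and $H$.

**Step 1: Some polynomial lies outside $T(L^2)$.** On $[0,\pi/2]$,

$$1-\kappa_1(\cos\theta)=\int_0^\theta(1-u/\pi)\sin u\,du=\theta^2q(\theta),$$

where $q$ is smooth and positive, with $q(0)=1/2$. Thus $\theta\mapsto\arccos\kappa_1(\cos\theta)=2\arcsin(\theta\sqrt{q(\theta)/2})$ is a smooth map of $[0,\pi/2]$ into itself. It fixes $0$ and has derivative $1$ there. Writing $\theta_j$ for its $j$th iterate, we have

$$K^{NT}(x,y)=1+\sqrt{(1+x^2)(1+y^2)}\;k(|\arctan x-\arctan y|),\qquad k(\theta)=\sum_{j=0}^\ell\cos\theta_j\prod_{i=j}^{\ell-1}\Big(1-\frac{\theta_i}\pi\Big).$$

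The function $k$ is smooth, and $k'(0)=-\ell(\ell+1)/(2\pi)\ne0$. So the kernel is smooth on each closed side of the diagonal, and its $x$-derivative jumps by $2k'(0)$ across it. Consequently $T:L^2\to H^2$ is bounded and

$$(Tw)''=2k'(0)\,w+Rw,$$

where $R$ has a bounded kernel and is therefore compact on $L^2$.

Suppose that $T(L^2)$ contains every polynomial. Then $w\mapsto(Tw)''$ has dense range, so it is injective by the Fredholm alternative. But a solution of $Tw=1$ is a nonzero element of its null space, a contradiction. Hence some polynomial $f$ is not in $T(L^2)$. We scale it to lie in $\mathcal H^4(L)$.

**Step 2: The claimed rate would force $f\in T(L^2)$.** Since $f\in H$, we have $\mathbb E_\xi\hat f^K_t=f-e^{-tS^*S}f$. The operator $S^*S$ on $H$ is an average of $n$ i.i.d. uniformly bounded rank-one operators with mean $T$. Computing the variance in Hilbert–Schmidt norm gives $\mathbb E\|S^*S-T\|_{\rm op}^2\lesssim1/n$. Duhamel's formula gives $\|e^{-tS^*S}-e^{-tT}\|_{\rm op}\le t\|S^*S-T\|_{\rm op}$. By Jensen's inequality,

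$$\|e^{-tT}f\|\lesssim\big(\mathbb E\|\hat f^K_t-f\|^2\big)^{1/2}+t\,n^{-1/2}.$$

If the limit superior in the proposition were finite, the right side would be $O(t^{-2}+t^{-5/4})$ along $t=n^{2/9}$. The left side is nonincreasing in $t$, so it would be $O(t^{-5/4})$ for all $t\ge1$. Then $w=\int_0^\infty e^{-tT}f\,dt$ would converge in $L^2$ and satisfy $Tw=f$. This contradicts Step 1. ∎
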